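# Partial Enlargements in Hybrid Proximal Decomposition Methods: Rigidity and Sharp Error Tolerances

Claude

*Autonomous unpublished manuscript*

The variable metric decomposition method of Lotito, Parente and Solodov [8] may use the $\varepsilon$-enlargement of one block of a monotone operator, with the other variable frozen. Its convergence theory then assumes that the enlargements of the blocks combine into an enlargement of the whole operator. We characterize this assumption when the enlarged block is coercive and the coupling function is locally Lipschitz. It holds exactly when the frozen variable merely translates that block and the coupling function is the matching affine function of the other variable. No differentiability is required, and coercivity cannot be omitted. We also show that the assumption cannot be deleted from the convergence theorem. For every positive tolerance there are arbitrarily small regularization parameters for which the method can circle forever, even on a smooth convex-concave problem. For Lipschitz coupling and bounded domains, convergence is restored by replacing $\varepsilon$ in the error test and the stepsize with a quantity of order $\sqrt\varepsilon$, or of order $\varepsilon\log(1/\varepsilon)$ for saddle-point problems. Neither order can be reduced.

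*Keywords:* Maximal monotone operator, enlargement, Fitzpatrick function, proximal point methods, decomposition, relative error

## 1. Introduction

This paper concerns the inclusion $0\in T(z)$ for a maximal monotone operator with the two-block structure

$$T(x,y)=F(x,y)\times[G(x,y)+H(y)],\qquad z=(x,y)\in\mathbb R^n\times\mathbb R^m. \tag{1}$$

Here $F$ and $H$ are set-valued, while the coupling function $G$ is single-valued. Tseng [20] proposed to alternate a forward-backward step in $y$ with a proximal step in $x$. Solodov [16] placed this iteration within the hybrid inexact proximal framework of [18]. Lotito, Parente and Solodov [8] added variable metrics, following [13].

The hybrid framework accepts elements of the enlargement [5]

$$T^\varepsilon(z)=\{v\mid \langle v'-v,z'-z\rangle\ge-\varepsilon\ \text{ whenever } v'\in T(z')\}.$$

A decomposition method, however, sees one block at a time. It computes an element of the *partial enlargement* $F^\varepsilon(x,y)$, which is the $\varepsilon$-enlargement of $F(\cdot,y)$ at $x$. The two notions are linked in [8] by a hypothesis, Assumption **A5**:

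$$u\in F^{\varepsilon^x}(x,y),\quad h\in H^{\varepsilon^y}(y)\quad\Longrightarrow\quad (u,\,G(x,y)+h)\in T^{\varepsilon^x+\varepsilon^y}(x,y). \tag{2}$$

The case $\varepsilon^y=0$ is called **A5x**. The hypothesis was verified in [16] for monotone variational inequalities with linear constraints. We ask which other problems satisfy it, and what happens to the method on those that do not.

We are not aware of earlier answers to either question. The block-decomposition framework of Monteiro and Svaiter [11] avoids the issue by enlarging only the uncoupled terms. For saddle functions, the analogue of (2) with $\varepsilon$-subdifferentials is standard, see, e.g., [10]. This does not give (2), because $(\partial f)^\varepsilon$ can be larger than $\partial_\varepsilon f$ [5, 9]. Enlargements are sublevel sets associated with the Fitzpatrick function [7, 6], whose calculus is in general inexact [2]. The nearest rigidity statement that we know is that an operator which coincides with all its enlargements has an affine graph [19, 3].

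Section 2 contains the main result. Suppose that $G$ is locally Lipschitz and that each $F(\cdot,y)$ is coercive, for instance strongly monotone or with bounded domain. Then A5 holds if and only if

$$F(x,y)=A(x)+b(y),\qquad G(x,y)=G_0(y)-b'(y)^\top x. \tag{3}$$

Formula (3) applies in the interior of the domain, and Definition 2.2 gives the general form. If, in addition, $x$ is unconstrained and $\operatorname{dom}H$ has nonempty interior, then $b$ must be affine. In that setting, bilinear coupling of the kind produced by linear constraints is the only possibility.

In Section 3 we prove convergence without A5, for Lipschitz $G$, when the error $\varepsilon^x$ is given more weight. On bounded domains a weight of order $\sqrt\varepsilon$ always suffices, and one of order $\varepsilon\log(1/\varepsilon)$ suffices for a class containing the saddle-point problems. Section 4 shows that any weight of smaller order permits nonconvergent runs. This includes the weight $\varepsilon$ of the original method.

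We close the introduction with notation and some standard facts. We write $\operatorname{ri}C$, $P_C$ and $N_C$ for the relative interior, projection and normal cone of a closed convex set $C$. Let $A$ be maximal monotone on a Euclidean space, and let $C$ be the closure of $\operatorname{dom}A$. Then $C$ is convex, $\operatorname{ri}C\subset\operatorname{dom}A$, the graph of $A$ is closed, and $A$ has bounded values on $\operatorname{int}C$. Also, $(I+\mu A)^{-1}\to P_C$ pointwise as $\mu\downarrow0$. See [4] and [15, Chapter 12]. Put

$$e_A(x,u)=\sup_{u'\in A(x')}\langle u-u',x'-x\rangle,\qquad \varphi_A(x,u)=e_A(x,u)+\langle x,u\rangle .$$

Thus $u\in A^\varepsilon(x)$ means $e_A(x,u)\le\varepsilon$. The function $e_A$ is nonnegative, vanishes exactly on the graph of $A$, and equals $+\infty$ when $x\notin C$, see [7, 3]. The Fitzpatrick function $\varphi_A$ is closed and convex, being the supremum of the affine functions

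$$(x,u)\mapsto\langle u',x\rangle+\langle x',u\rangle-\langle x',u'\rangle,\qquad u'\in A(x'). \tag{4}$$

We call $A$ *coercive* if, for some $\bar x\in\operatorname{dom}A$, we have $\langle u,x-\bar x\rangle/\|x\|\to+\infty$ as $\|x\|\to\infty$ with $u\in A(x)$. In that case $e_A(\bar x,\cdot)$ is finite. The convex set $\operatorname{dom}\varphi_A$ then contains $\{\bar x\}\times\mathbb R^n$ and the graph of $A$, and hence contains $\operatorname{ri}C\times\mathbb R^n$.

## 2. Operators Satisfying the Enlargement Assumption

The following hypotheses of [8] are in force throughout.

**A1** $G:\mathbb R^n\times\mathbb R^m\to\mathbb R^m$ is continuous.

**A2** $H$ is a maximal monotone operator on $\mathbb R^m$.

**A3** $S=F\times G$ is a maximal monotone operator on $\mathbb R^n\times\mathbb R^m$.

**A4** $\operatorname{dom}H$ lies in the relative interior of the projection of $\operatorname{dom}S$ onto $\mathbb R^m$.

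They imply that $T$ is maximal monotone, and that so is $F(\cdot,y)$ for $y\in\operatorname{dom}H$, see [8, Section 2] and [20, Lemma 2.1]. We denote by $Y$ the closure of $\operatorname{dom}H$.

**Lemma 2.1.** *There is a closed convex set $X$ such that, for every $y\in\mathbb R^m$, the operator $F(\cdot,y)$ is maximal monotone and $\operatorname{ri}X\subset\operatorname{dom}F(\cdot,y)\subset X$. Moreover, $G(x,\cdot)$ is monotone for every $x\in X$.*

**Proof.** Let $C$ be the closure of $\operatorname{dom}S$. For $z=(x,y)$, the points $(x_\mu,y_\mu)=(I+\mu S)^{-1}z$ converge to $P_C(z)$, so $y-y_\mu=\mu G(x_\mu,y_\mu)\to0$. Hence all the normals $z-P_C(z)$ lie in $\mathbb R^n\times\{0\}$, and $C=X\times\mathbb R^m$ for some closed convex $X$. This gives the inclusions. It also shows that A4 holds with $H$ replaced by zero, so every $F(\cdot,y)$ is maximal monotone. The last assertion follows from A3 for $x\in\operatorname{ri}X$, and then from continuity. □

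In particular $F^0=F$, so (2) is automatic when $\varepsilon^x=0$. Define

$$W_{y,y'}(x)=\int_0^1\langle G(x,y+t(y'-y)),\,y'-y\rangle\,dt .$$

Monotonicity of $G(x,\cdot)$ and $G(x',\cdot)$ gives

$$\langle G(x',y')-G(x,y),\,y'-y\rangle\ge W_{y,y'}(x')-W_{y,y'}(x),\qquad x,x'\in X. \tag{5}$$

**Definition 2.2.** The coupling in (1) is *affine* if there are a maximal monotone operator $A$ and a map $b:Y\to\mathbb R^n$ such that, for all $y,y'\in Y$ and $x,x'\in X$,

$$F(\cdot,y)=A+b(y),\qquad W_{y,y'}(x')-W_{y,y'}(x)=-\langle b(y')-b(y),\,x'-x\rangle. \tag{6}$$

If $X$ and $Y$ have nonempty interiors, differentiating (6) in $y'$ at $y'=y$ shows that $b$ is $C^1$ on $\operatorname{int}Y$ and that (3) holds on $X\times\operatorname{int}Y$.

**Theorem 2.3.**

(a) *If the coupling is affine, then* A5 *holds.*

(b) *Suppose that $G$ is locally Lipschitz and that $F(\cdot,y)$ is coercive for every $y\in\operatorname{dom}H$. If* A5x *holds, then the coupling is affine.*

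The idea in (b) is that A5x forces the Fitzpatrick functions of the operators $F(\cdot,y)$ to satisfy a first-order differential equation in $y$. This equation must preserve convexity both forward and backward, which is very restrictive.

**Proof.** (a) Let $u,h$ be as in (2), so that $(x,y)\in X\times Y$. Let $u'\in F(x',y')$ and $h'\in H(y')$. Since $u'-b(y')+b(y)\in F(x',y)$,

$$\langle u'-u,x'-x\rangle\ge-\varepsilon^x+\langle b(y')-b(y),x'-x\rangle .$$

Add (5) and the inequality $\langle h'-h,y'-y\rangle\ge-\varepsilon^y$. By (6), the right-hand sides sum to $-\varepsilon^x-\varepsilon^y$, which proves (2).

(b) After a translation, the affine hull $V$ of $X$ is a subspace. By maximality, $F(x,y)=F(x,y)+V^\perp$. Replacing $\mathbb R^n$ by $V$ and $F$ by $F\cap V$ affects neither the hypotheses nor the conclusion. We may therefore assume that $U=\operatorname{int}X$ is nonempty. Put $\Omega=U\times\mathbb R^n$.

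Fix $y_0,y_1\in\operatorname{ri}Y$. For $t\in[0,1]$, let $y_t=y_0+t(y_1-y_0)$, choose $h_t\in H(y_t)$, and set

$$g_t(x)=\langle G(x,y_t)+h_t,\,y_1-y_0\rangle,\qquad e_t=e_{F(\cdot,y_t)},\qquad \varphi_t=\varphi_{F(\cdot,y_t)} .$$

The function $t\mapsto\langle h_t,y_1-y_0\rangle$ is nondecreasing, so it is bounded and has at most countably many discontinuities. The function $W=W_{y_0,y_1}$ differs from $\int_0^1g_t\,dt$ by a constant. Applying A5x at $(x,y_t)$ with $\varepsilon^x=e_t(x,u)$, we obtain

$$\langle u-u',x'-x\rangle\le e_t(x,u)+(s-t)\big(g_s(x')-g_t(x)\big)\qquad\text{whenever }u'\in F(x',y_s). \tag{7}$$

*Step 1: a differential equation for $e_t$.* Combine (7) for $t=0$ and $t=1$ with weights $1-s$ and $s$. The terms containing $g_s(x')$ cancel, and

$$0\le e_s(x,u)\le(1-s)e_0(x,u)+se_1(x,u)+s(1-s)\big(g_1(x)-g_0(x)\big).$$

By coercivity, $\varphi_0$ and $\varphi_1$ are finite on $\Omega$. The convex functions $\varphi_t$ are therefore locally bounded and locally Lipschitz on $\Omega$, uniformly in $t$.

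At a point of $\Omega$, the minorants (4) that come within $1$ of $\varphi_t$ have bounded slopes. Since the graph is closed, the supremum defining $e_t(x,u)$ is attained. We call a maximizer $(x',u')$ a *contact pair* of $(t,x,u)$. It satisfies $(u',x')\in\partial\varphi_t(x,u)$, so contact pairs are locally bounded, uniformly in $t$.

Let $(x'_t,u'_t)$ be a contact pair of $(t,x,u)$. Using (7) twice, we get

$$(s-t)\big(g_t(x_t')-g_s(x)\big)\le e_s(x,u)-e_t(x,u)\le(s-t)\big(g_s(x_s')-g_t(x)\big). \tag{8}$$

Hence $(t,x,u)\mapsto e_t(x,u)$ is locally Lipschitz on $[0,1]\times\Omega$.

Call $(t,x,u)\in(0,1)\times\Omega$ *regular* if $s\mapsto\langle h_s,y_1-y_0\rangle$ is continuous at $t$ and $\varphi_t$ is differentiable at $(x,u)$. Almost every triple is regular. A regular triple has a unique contact pair $(x',u')$, and $x'=x+\nabla_ue_t(x,u)$. As $s\to t$, cluster points of subgradients of $\varphi_s$ at $(x,u)$ are subgradients of $\varphi_t$, so $x'_s\to x'$. By (8), the two-sided derivative in $t$ exists at every regular triple, and

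$$\partial_te_t(x,u)=g_t(x')-g_t(x). \tag{9}$$

*Step 2: for a regular triple, $g_t$ is affine on $[x,x']$.* Let $(x_\lambda,u_\lambda)=(1-\lambda)(x,u)+\lambda(x',u')$. The minorant (4) agrees with $\varphi_t$ at both endpoints, so $\varphi_t$ is affine on this segment.

For $0<\lambda<1$ we have $x_\lambda\in U$. An affine minorant that touches $\varphi_t$ at $(x_\lambda,u_\lambda)$ touches it along the whole segment. Thus $\partial\varphi_t(x_\lambda,u_\lambda)\subset\partial\varphi_t(x,u)$, and $(t,x_\lambda,u_\lambda)$ is regular with the same contact pair.

For each $s$, the function $\lambda\mapsto(\varphi_s-\varphi_t)(x_\lambda,u_\lambda)$ is convex on $[0,1)$. Divide it by $s-t$ and let $s\to t$, first from above and then from below. By (9), the function $\lambda\mapsto g_t(x')-g_t(x_\lambda)$ is both convex and concave on $[0,1)$. Continuity at $\lambda=1$ completes the step.

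*Step 3: the functions $e_t(x,\cdot)$ are translates of each other.* Let $U_0$ consist of those $x\in U$ for which $g_t$ is differentiable at $x$ for almost every $t$, and $(t,x,u)$ is regular for almost every $(t,u)$. By the theorems of Rademacher and Fubini, $U_0$ has full measure in $U$. For $x\in U_0$ put

$$\kappa_t(x)=\int_0^t\nabla g_s(x)\,ds .$$

By dominated convergence, $\kappa_1(x)=\nabla W(x)$.

Fix $x\in U_0$. By Step 2, equation (9) reads

$$\partial_te_t(x,u)=\langle\nabla g_t(x),\nabla_ue_t(x,u)\rangle\qquad\text{for almost every }(t,u).$$

The map $(t,u)\mapsto(t,u-\kappa_t(x))$ is Lipschitz and preserves measure. The locally Lipschitz function $(t,u)\mapsto e_t(x,u-\kappa_t(x))$ therefore has zero $t$-derivative almost everywhere, so

$$e_t(x,u-\kappa_t(x))=e_0(x,u)\qquad\text{for all }t\in[0,1],\ u\in\mathbb R^n. \tag{10}$$

For almost every $u$, the triple $(t,x,u-\kappa_t(x))$ is regular for almost every $t$. By (10), the first component of its contact pair is $x+\nabla_ue_0(x,u)$, which does not depend on $t$. Integrating the conclusion of Step 2 over $t$, we find that for almost every $(x,u)\in\Omega$,

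$$W(x+\lambda p)=W(x)+\lambda\langle\nabla W(x),p\rangle\quad\forall\lambda\in[0,1],\qquad p=\nabla_u\varphi_0(x,u)-x. \tag{11}$$

*Step 4: $\nabla W$ is locally Lipschitz on $U$.* For $x,\xi\in U$, let

$$\Psi_t(x,\xi)=\sup_u\{\langle u,\xi\rangle-\varphi_t(x,u)\}=\sup_u\{\langle u,\xi-x\rangle-e_t(x,u)\}.$$

This is finite, since it is at most $\langle u',\xi-x\rangle$ for any $u'\in F(\xi,y_t)$. It is concave in $x$, hence locally Lipschitz in $x$. By (10),

$$\langle\nabla W(x),\xi-x\rangle=\Psi_0(x,\xi)-\Psi_1(x,\xi),\qquad x\in U_0 .$$

Use this identity for $n+1$ affinely independent points $\xi$ and take differences. It follows that $\nabla W$ agrees almost everywhere with a locally Lipschitz map. Since $W$ is locally Lipschitz, it is $C^1$ on $U$ with a locally Lipschitz gradient.

*Step 5: $W$ is affine on $X$.* By continuity, (11) now holds at every point of $\Omega$ where $\varphi_0$ is differentiable. By Alexandrov's theorem [15, Theorem 13.51], at almost every $(x,u)$ the map $\nabla\varphi_0$ is differentiable relative to its domain, with a symmetric positive semidefinite derivative

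$$\begin{pmatrix}\varphi_{xx}&\varphi_{xu}\\ \varphi_{ux}&\varphi_{uu}\end{pmatrix}.$$

Take such a point at which $\nabla W$ is also differentiable. Fix $\lambda\in(0,1)$. Then $x+\lambda p\in U$, and we put $q=\nabla W(x+\lambda p)-\nabla W(x)$. Differentiating (11) in $u$ and in $x$ gives

$$\varphi_{uu}\,q=0,\qquad (1-\lambda)q+\lambda\varphi_{xu}\,q=\lambda\nabla^2W(x)\,p .$$

By the first equation and positive semidefiniteness, $(0,q)$ is in the kernel of the whole matrix. Thus $\varphi_{xu}q=0$ and

$$(1-\lambda)q=\lambda\nabla^2W(x)\,p .$$

Since $W$ is locally Lipschitz on all of $\mathbb R^n$, the vector $q$ stays bounded as $\lambda\uparrow1$. We conclude that $\nabla^2W(x)\,p=0$.

Consequently, for almost every $x$ we have $\nabla^2W(x)\nabla_ue_0(x,u)=0$ for almost every $u$. For such $x$, the function $e_0(x,\cdot)$ is constant along each direction $v$ in the range of $\nabla^2W(x)$. If $v\neq0$, choose $\rho>0$ with $x+\rho v\in U$, and choose $u'\in F(x+\rho v,y_0)$. Then

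$$e_0(x,sv)\ge\rho\langle sv-u',v\rangle\to+\infty\qquad(s\to+\infty),$$

a contradiction. Hence $\nabla^2W=0$ almost everywhere, and $\nabla W$ equals a constant $\kappa=\kappa(y_0,y_1)$ on $U$.

*Step 6: conclusion.* By (10) and continuity, the Fitzpatrick functions of $F(\cdot,y_1)+\kappa$ and $F(\cdot,y_0)$ agree on $\Omega$. Both are closed and convex, and $\Omega$ is the interior of both domains. They therefore agree everywhere, and

$$F(\cdot,y_1)=F(\cdot,y_0)-\kappa(y_0,y_1).$$

Fix $\bar y\in\operatorname{ri}Y$, and put $A=F(\cdot,\bar y)$ and $b(y)=-\kappa(\bar y,y)$. Since $A$ has nonempty bounded values on $U$, we have $\kappa(y,y')=b(y)-b(y')$. This proves (6) on $\operatorname{ri}Y$.

The identity $\langle b(y),x'-x\rangle=W_{\bar y,y}(x)-W_{\bar y,y}(x')$ extends $b$ continuously to $Y$, and the second relation in (6) passes to the limit. Closedness of the graph of $S$ gives $A+b(y)\subset F(\cdot,y)$ for $y\in Y$. Equality follows from the maximality of $A$. □

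**Corollary 2.4.** *Let $G$ be locally Lipschitz and let $F(\cdot,y)$ be coercive for every $y\in\operatorname{dom}H$. Suppose that $X=\mathbb R^n$ and $\operatorname{int}Y\ne\emptyset$. Then* A5 *holds if and only if there are a maximal monotone operator $A$ and a matrix $B$ such that*

$$F(x,y)=A(x)+By,\qquad G(x,y)=G(0,y)-B^\top x\qquad\text{on }\mathbb R^n\times Y .$$

**Proof.** Such a coupling is affine, so A5 holds. Conversely, A5 gives (3) on $\mathbb R^n\times\operatorname{int}Y$. Since $G(x,\cdot)$ is monotone, the linear function $x\mapsto\langle x,(b'(y')-b'(y))(y'-y)\rangle$ is bounded above, and so it vanishes. Thus $b$ is affine along all segments in $\operatorname{int}Y$, and hence affine. The formulas extend to $Y$ by continuity. □

Adding $\mu x$ to $F$, with $\mu>0$, makes it coercive and does not change whether the coupling is affine. So, for locally Lipschitz $G$ and arbitrary $F$, the coupling is affine if and only if the regularized problem satisfies A5. For an individual problem, however, coercivity cannot be omitted from Theorem 2.3(b).

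**Example 2.5.** Let $X=\mathbb R^2_+$, $m=1$, $H=0$, and $K(x,y)=e^y(\|x\|-x_1-x_2)$. This function is convex-concave on $X\times\mathbb R$. Put $F=\partial_xK+N_X$ and $G=-K$. Then A1–A4 hold by [14], and $G$ is locally Lipschitz.

For a closed sublinear function, the enlargement of the subdifferential equals the $\varepsilon$-subdifferential [1, Theorem 5.3]. Hence $u\in F^\varepsilon(x,y)$ and $u'\in F(x',y')$ imply

$$\langle u-u',x'-x\rangle\le\varepsilon+K(x',y)-K(x,y)+K(x,y')-K(x',y')=\varepsilon+W_{y,y'}(x')-W_{y,y'}(x).$$

By (5), A5 holds. But $W_{y,y'}$ is not affine on $X$ when $y\neq y'$.

## 3. Variable Metric Decomposition Method with Weighted Errors

From now on, $G$ is Lipschitz with modulus $L$, and neither A5 nor coercivity is assumed. We state the method of [8] with one change: the error $\varepsilon^x$ enters through a *weight* $\omega:\mathbb R_+\to\mathbb R_+$. The choice $\omega(\varepsilon)=\varepsilon$ gives [8, Algorithm 2.1].

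**Algorithm 3.1.** Fix $z^0=(x^0,y^0)$ and $\theta\in(0,1)$. At iteration $k$, select $c_k>0$, $\sigma_k\in(0,1)$, a continuous monotone map $G_1^k$ on $\mathbb R^m$, and a symmetric positive definite matrix $M_k=\operatorname{diag}(P_k,Q_k)$. Write $\|z\|_k^2=\langle z,M_k^{-1}z\rangle$.

**Forward-backward step.** Find $\hat y^k$ and $h^k\in H^{\varepsilon_k^y}(\hat y^k)$ that approximately solve

$$c_kQ_k\big[h^k+G_1^k(\hat y^k)-G_1^k(y^k)+G(z^k)\big]+\hat y^k-y^k=0 .$$

**Proximal step.** Find $\hat x^k$ and $\hat u^k\in F^{\varepsilon_k^x}(\hat x^k,\hat y^k)$ that approximately solve $c_kP_k\hat u^k+\hat x^k-x^k=0$. Set

$$\hat z^k=(\hat x^k,\hat y^k),\qquad \hat v^k=(\hat u^k,\,G(\hat z^k)+h^k),\qquad\varepsilon_k=\omega(\varepsilon_k^x)+\varepsilon_k^y .$$

The two steps are accepted if

$$\|c_kM_k\hat v^k+\hat z^k-z^k\|_k^2+2c_k\varepsilon_k\le\sigma_k^2\big(\|c_kM_k\hat v^k\|_k^2+\|\hat z^k-z^k\|_k^2\big). \tag{12}$$

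**Update.** Terminate if $\hat z^k=z^k$. If not, take $\tau_k\in(1-\theta,1+\theta)$ and put

$$z^{k+1}=z^k-\tau_ka_kM_k\hat v^k,\qquad a_k=\frac{\langle\hat v^k,z^k-\hat z^k\rangle-\varepsilon_k}{\|M_k\hat v^k\|_k^2}.$$

As in [8], we require

$$\begin{gathered}\sigma_k\le\sigma_u<1,\qquad 0<c_l\le c_k\le c_u,\qquad 0\prec\lambda_lI\preceq M_k\preceq\lambda_uI,\\ M_k\preceq(1+\eta_k)M_{k+1},\qquad \eta_k\ge0,\qquad\textstyle\sum_k\eta_k<\infty.\end{gathered} \tag{13}$$

When $\omega(0)=0$, the weight does not affect exact solutions of the subproblems. By the argument in [8], these satisfy (12) if the maps $G_1^k$ are uniformly Lipschitz, $\inf_k\sigma_k>0$, and $c_u$ is small.

The weight that is needed depends on the coupling. We call the coupling *skew* if, for all $y,y'\in Y$ and $x,x'\in\operatorname{ri}X$,

$$\int_0^1\langle u_t-u_t',\,x'-x\rangle\,dt=W_{y,y'}(x')-W_{y,y'}(x), \tag{14}$$

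where $x_t=x+t(x'-x)$, $u_t\in F(x_t,y)$ and $u'_t\in F(x_t,y')$. By monotonicity, the integral does not depend on the selections. Affine couplings are skew. So are those of saddle-point problems, where $F=\partial_xK+N_X$ and $G=-\nabla_yK$ for a convex-concave $K$: both sides of (14) then equal $K(x',y)-K(x,y)-K(x',y')+K(x,y')$. Define

$$\omega_1(\varepsilon,R)=\varepsilon+3R\sqrt{L\varepsilon},\qquad\omega_2(\varepsilon,R)=\varepsilon+\varepsilon\log\Big(1+\frac{LR^2}{\varepsilon}\Big),\qquad\omega_2(0,R)=0 .$$

**Lemma 3.2.** *Let $z=(x,y)$ and $z'=(x',y')$ lie in $X\times Y$, and let $R=\|z'-z\|$. If $u\in F^\varepsilon(x,y)$ and $u'\in F(x',y')$, then*

$$\Delta:=\langle u'-u,x'-x\rangle+\langle G(z')-G(z),y'-y\rangle\ge-\omega_1(\varepsilon,R).$$

*If the coupling is skew, then $\Delta\ge-\omega_2(\varepsilon,R)$.*

**Proof.** We first reduce to the case $x'\in\operatorname{ri}X$. Let $v'=(u',G(z'))$, and fix $\bar z\in\operatorname{ri}X\times Y$ and $\bar v\in S(\bar z)$. For small $\delta>0$, put $z_\delta=(1-\delta-\delta^2)z'+\delta z+\delta^2\bar z$, which lies in $\operatorname{ri}X\times Y$, and take $v_\delta\in S(z_\delta)$. Since

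$$\delta(z_\delta-z)=-(1-\delta-\delta^2)(z_\delta-z')-\delta^2(z_\delta-\bar z),$$

monotonicity gives $\langle v_\delta-v',z_\delta-z\rangle\le\delta\langle v'-\bar v,z_\delta-\bar z\rangle$. The bounds for $(z_\delta,v_\delta)$ therefore imply those for $(z',v')$ as $\delta\downarrow0$.

Now let $x'\in\operatorname{ri}X$. For $t\in(0,1]$, choose $u_t\in F(x_t,y)$ and put $\alpha(t)=\langle u_t-u,x'-x\rangle$. Then $\alpha(t)\ge-\varepsilon/t$. Monotonicity of $S$ between $(x_t,y)$ and $z'$ yields

$$(1-t)(\Delta-\alpha(t))\ge\langle G(x_t,y)-G(z),y'-y\rangle-t\langle G(z')-G(z),y'-y\rangle\ge-2tLR^2 .$$

With $\rho=t/(1-t)$, this gives $\Delta\ge-\varepsilon-\varepsilon/\rho-2\rho LR^2$. Optimizing over $\rho>0$ proves the first bound.

In the skew case, choose $u'_t\in F(x_t,y')$ with $u'_1=u'$. The function $\beta(t)=\langle u_t'-u,x'-x\rangle$ is nondecreasing. Applying (14) to subsegments shows that $\alpha(t)-\beta(t)=\frac d{dt}W_{y,y'}(x_t)$ almost everywhere. In particular $|\alpha-\beta|\le LR^2/2$ almost everywhere, and letting $t\uparrow1$ gives $\beta(1)\ge-\varepsilon-LR^2/2$. By (5),

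$$\Delta\ge\int_0^1[\beta(1)+\alpha(t)-\beta(t)]\,dt\ge-\int_0^1\min\{\varepsilon/t,\ \varepsilon+LR^2\}\,dt=-\omega_2(\varepsilon,R).\qquad\square$$

**Theorem 3.3.** *Suppose that $G$ is Lipschitz, that $T^{-1}(0)\neq\emptyset$, and that* (13) *holds. Let $\bar\omega=\omega_2$ if the coupling is skew, and $\bar\omega=\omega_1$ otherwise. Assume one of the following:*

(a) *$X\times Y$ has diameter at most $D<\infty$, and $\omega(\varepsilon)=\bar\omega(\varepsilon,D)$;*

(b) *$\omega(\varepsilon)=\varepsilon$, and $\bar\omega(\varepsilon_k^x,1+\|\hat z^k\|)=o(\|\hat z^k-z^k\|^2)$ as $k\to\infty$.*

*Then every run of Algorithm* 3.1 *terminates at a zero of $T$ or converges to one.*

**Proof.** We combine Lemma 3.2 with the Fejér argument of [18, 13]. Put $p_k=\|c_kM_k\hat v^k\|_k$ and $q_k=\|\hat z^k-z^k\|_k$. Expanding (12) gives

$$\tfrac12(1-\sigma_u^2)(p_k^2+q_k^2)\le c_k\big(\langle\hat v^k,z^k-\hat z^k\rangle-\varepsilon_k\big)\le p_kq_k-c_k\varepsilon_k .$$

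In both cases $\varepsilon_k\ge\varepsilon_k^x+\varepsilon_k^y$. If $q_k=0$, then $\hat v^k=0$ and $\varepsilon_k=0$, so $0\in T(z^k)$. For an infinite run, the same inequalities show that $p_k/q_k$ and $a_k$ are bounded above and away from zero, and that $\varepsilon_k=O(q_k^2)$.

By Lemma 3.2,

$$\langle v'-\hat v^k,z'-\hat z^k\rangle\ge-\bar\omega(\varepsilon_k^x,\|z'-\hat z^k\|)-\varepsilon_k^y\qquad\text{whenever }v'\in T(z'). \tag{15}$$

Fix $z^*\in T^{-1}(0)$. In both cases, (15) implies $\langle\hat v^k,\hat z^k-z^*\rangle\ge-\varepsilon_k-o(q_k^2)$. For (b) we use here that $\bar\omega(\varepsilon,CR)\le C^2\bar\omega(\varepsilon,R)$ when $C\ge1$. Hence, for some $\gamma>0$ and all large $k$,

$$\begin{aligned}\|z^{k+1}-z^*\|_k^2&\le\|z^k-z^*\|_k^2-(1-\theta^2)a_k^2\|M_k\hat v^k\|_k^2+o(q_k^2)\\&\le\|z^k-z^*\|_k^2-\gamma q_k^2 .\end{aligned}$$

Since $\|\cdot\|_{k+1}^2\le(1+\eta_k)\|\cdot\|_k^2$, the numbers $\|z^k-z^*\|_k$ converge and $q_k\to0$. Thus $\{z^k\}$ is bounded, and $\hat v^k$, $\varepsilon_k^x$ and $\varepsilon_k^y$ tend to zero. By (15) and maximality, any cluster point of $\{z^k\}$ is a zero of $T$. Taking it as $z^*$ proves convergence. □

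## 4. Sharpness of the Weights

We say that a weight $\omega$ *fails* on a problem if the following holds for all $\sigma,\theta\in(0,1)$ and $\bar c>0$. There is a nonconvergent run of Algorithm 3.1 that stays at a positive distance from $T^{-1}(0)$ and has

$$c_k\equiv c\in(0,\bar c),\qquad\sigma_k\equiv\sigma,\qquad M_k\equiv I,\qquad G_1^k\equiv0,\qquad\varepsilon_k^y\equiv0,$$

with the equations of both steps satisfied exactly. The partial enlargement is then the only source of inexactness.

**Theorem 4.1.** *Let $\omega:\mathbb R_+\to\mathbb R_+$, and let $\mathcal B$ be the closed unit disc in $\mathbb R^2$.*

(a) *If $\liminf_{\varepsilon\downarrow0}\omega(\varepsilon)/\sqrt\varepsilon=0$, then $\omega$ fails on a linear variational inequality over $\mathcal B\times\mathcal B$.*

(b) *If $\liminf_{\varepsilon\downarrow0}\omega(\varepsilon)/(\varepsilon\log(1/\varepsilon))=0$, then $\omega$ fails on the saddle-point problem for a $C^\infty$ function on $\mathcal B\times\mathcal B$ that is convex in $x$ and affine in $y$.*

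*Both problems satisfy* A1–A4, *have Lipschitz $G$, and have a unique solution.*

Thus neither order in Theorem 3.3(a) can be reduced. Taking $\omega(\varepsilon)=\varepsilon$ shows that A5x cannot be deleted from [8, Theorem 2.2] when $\varepsilon_k^x>0$ is allowed.

Both examples use rotations, a familiar test for inexact proximal steps, cf. [17]. Identify $\mathbb R^2$ with $\mathbb C$, keeping the real inner product, and let $X=Y=\mathcal B$ and $H=N_{\mathcal B}$. On $\mathcal B\times\mathcal B$, the operators below commute with multiplication by unit complex numbers. We shall find points $x\neq0$, $y$, $\hat y$ in $\mathcal B$, a vector $\hat u$, and a number $\zeta\ne1$ with $|\zeta|=1$, such that

$$\hat y=y-cG(x,y),\qquad\zeta x=x-c\hat u,\qquad\zeta y=y-cG(\zeta x,\hat y),\qquad\hat u\in F^\varepsilon(\zeta x,\hat y). \tag{16}$$

We shall do so along a sequence of values $c\downarrow0$ for which

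$$c\,\omega(\varepsilon)=o\big(|\zeta-1|^2|x|^2\big). \tag{17}$$

To see that this suffices, put $z^k=\zeta^k(x,y)$, $\hat z^k=\zeta^k(\zeta x,\hat y)$, $\hat u^k=\zeta^k\hat u$ and $h^k=0$. The equations of both steps hold exactly, and $z^{k+1}=z^k-c\hat v^k$. Moreover,

$$\|c\hat v^k+\hat z^k-z^k\|=c\,|G(\hat z^k)-G(z^k)|\le cL\|\hat z^k-z^k\|,\qquad\|\hat z^k-z^k\|\ge|\zeta-1||x| .$$

These norms do not depend on $k$. By (17), the left-hand side of (12) is $o(\|\hat z^k-z^k\|^2)$, and $a_k/c\to1$ as $c\downarrow0$. For small $c$, therefore, (12) holds and $\tau_k=c/a_k$ lies in $(1-\theta,1+\theta)$. So $\{z^k\}$ is a run of the algorithm, and it circles the origin. Its stepsize $\tau_ka_k=c$ is the one used in both applications in [8].

### 4.1. A Linear Variational Inequality

**Proof of Theorem 4.1(a).** With $\nu=1+i$, let

$$F(x,y)=\nu x-y+N_{\mathcal B}(x),\qquad G(x,y)=\nu y-x .$$

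The linear part has quadratic form $|x-y|^2$, so A1–A4 hold. Taking the inner product of $0\in T(z)$ with $z$ shows that $x=y$ and that both normal vectors vanish. Hence $T^{-1}(0)=\{0\}$. Since $\langle q,\xi\rangle-|\xi|^2\le|q|^2/4$ for all $q,\xi$,

$$\nu x-y+q\in F^{|q|^2/4}(x,y)\qquad\text{for }x\in\mathcal B,\ y,q\in\mathbb C. \tag{18}$$

Take $x=1/2$ and $\zeta=e^{-ic}$. The three equations in (16) are solved by

$$y=\frac{c(\zeta-c\nu)}{\zeta-1+c\nu-c^2\nu^2}\,x,\qquad\hat y=(1-c\nu)y+cx,\qquad\hat u=\frac{1-\zeta}{c}\,x .$$

The first denominator is $c+O(c^2)$. Thus $y$ and $\hat y$ equal $x+O(c)$, while $\hat u$ and $\nu\zeta x-\hat y$ both equal $ix+O(c)$. By (18), the inclusion in (16) holds with $\varepsilon=Cc^2$, for a fixed $C>0$ and all small $c$. By hypothesis, $\omega(Cc^2)=o(c)$ along some sequence $c\downarrow0$. This is (17). □

### 4.2. A Smooth Saddle-Point Problem

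The construction is suggested by the inequality $\langle\nabla\Phi(\xi),x-\xi\rangle\le\vartheta$ for a $\vartheta$-self-concordant barrier $\Phi$ [12]. It says that $0\in(\nabla\Phi)^\vartheta(x)$ however large $\Phi(x)$ may be. The step in $x$ can therefore ignore a barrier-like term whose value still drives the step in $y$.

**Proof of Theorem 4.1(b).** Let $f\in C^\infty[0,1]$ be convex and nondecreasing, with $f(0)=0$. It will be specified at the end. On $\mathcal B\times\mathcal B$, define

$$K(x,y)=\langle x,y\rangle+f(|x|^2)\big(9-\langle y,ix\rangle\big).$$

*The standing assumptions.* The Hessian of $\Phi_a(x)=f(|x|^2)(9+\langle a,x\rangle)$ on $\mathcal B$ is at least $2f'(|x|^2)(9-3|a|)I$. So $\Phi_a$ is convex for $|a|\le3$. Let $\chi$ be a smooth compactly supported map with $|\chi|\le3$ and $\chi(y)=y$ for $|y|\le2$. Extend $K$ to $\mathcal B\times\mathbb C$ by

$$K(x,y)=\langle x,y\rangle+f(|x|^2)\big(9-\langle\chi(y),ix\rangle\big)-\Lambda\operatorname{dist}(y,\mathcal B)^2 .$$

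This is convex in $x$. It is concave in $y$ for large $\Lambda$, since the Hessian of $\operatorname{dist}(\cdot,\mathcal B)^2$ is at least $I$ where $|y|\ge2$. Set

$$F(x,y)=\nabla_xK(x,y)+N_{\mathcal B}(x),\qquad G(x,y)=-\nabla_yK(P_{\mathcal B}(x),y).$$

Then $G$ is Lipschitz, and A1–A4 hold by [14].

The zeros of $T$ are the saddle points of $K$ on $\mathcal B\times\mathcal B$. The origin is one, with value $0$. Since $K(x,x)>0$ for $x\ne0$, every saddle point has $x=0$, and then $y=\nabla_xK(0,y)=0$. So the solution is unique.

*The partial enlargement.* For $s\in(0,1]$, let $E(s)=\max_{0\le t\le s}(s-t)f'(t)$. We claim that

$$y\in F^{11E(s)}(x,y)\qquad\text{whenever }|x|^2=s,\ y\in\mathcal B. \tag{19}$$

Since $F(\xi,y)=y+\nabla\Phi_a(\xi)+N_{\mathcal B}(\xi)$ with $a=iy$, it suffices to bound $\langle\nabla\Phi_a(\xi),x-\xi\rangle$ for $\xi\in\mathcal B$. Write $t=|\xi|^2$, $\delta=|x-\xi|\le2$ and $E=E(s)$. For $r<\min\{s,t\}$ we have $f'(r)\le\sqrt{f'(t)E/(s-r)}$. Integration gives

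$$f(t)\le2\sqrt{Ef'(t)}+(t-s)_+f'(t).$$

Therefore

$$\begin{aligned}\langle\nabla\Phi_a(\xi),x-\xi\rangle&\le(9+\langle a,\xi\rangle)f'(t)(s-t-\delta^2)+f(t)\delta\\&\le10E-6(t-s)_+f'(t)-8f'(t)\delta^2+2\delta\sqrt{Ef'(t)}\\&\le11E,\end{aligned}$$

which proves (19).

*The circular runs.* Let $|x|^2=s\le1/4$, and suppose that $\beta=f(s)$ is small and positive. For $y\in\mathcal B$ we have $G(x,y)=-\mu x$, where $\mu=1-i\beta$. Define a small $\alpha>0$, and then $\zeta$ and $c>0$, by

$$\frac{\sin\alpha}{2-\cos\alpha}=\beta,\qquad\zeta=e^{i\alpha},\qquad c^2=\frac{|\zeta-1|^2(2-\cos\alpha)}{|2-\zeta|^2}.$$

Then $c^2\mu=|\zeta-1|^2/(2-\bar\zeta)$, which is equivalent to $(\zeta-1)^2=-c^2\mu(2\zeta-1)$. It follows that

$$y=\frac{c\mu\zeta}{\zeta-1}\,x,\qquad\hat u=\hat y=\frac{c\mu(2\zeta-1)}{\zeta-1}\,x$$

solve the three equations in (16), provided $y,\hat y\in\mathcal B$. As $\beta\downarrow0$, we have $c\sim|\zeta-1|\sim\beta$, while $|y|/|x|$ and $|\hat y|/|x|$ tend to $1$. So indeed $y,\hat y\in\mathcal B$ for small $\beta$. By (19), the inclusion in (16) holds for any $\varepsilon\ge11E(s)$.

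To obtain (17), it remains to construct $f$ and sequences $s_j\downarrow0$ and $\varepsilon^{(j)}$ with

$$f(s_j)>0,\qquad\varepsilon^{(j)}\ge11E(s_j),\qquad\omega(\varepsilon^{(j)})=o\big(s_jf(s_j)\big). \tag{20}$$

*The function $f$.* Fix a smooth nondecreasing $\rho:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,-2]$ and $1$ on $[-1,\infty)$. For $j\ge1$, let $s_j=4^{-j}$. Choose $\gamma_j\in(0,1/4]$ successively so that, with $N_j=\lfloor\log_2(1/\gamma_j)/(2j)\rfloor$,

$$\sqrt{\gamma_{j+1}}\le\gamma_j/2,\qquad N_j\ge4j+2,\qquad\omega(66\gamma_j)\le s_j\gamma_jN_j/j .$$

The hypothesis on $\omega$ makes this possible. Define $f$ by $f(0)=0$ and

$$f'=\sum_{j\ge1}\psi_j,\qquad\psi_j(t)=\gamma_j\sum_{l=2j+2}^{N_j}2^l\rho\big(2^l(t-s_j)\big).$$

Each $\psi_j$ is nondecreasing, vanishes on $[0,s_j/2]$, and satisfies $0\le\psi_j\le2\sqrt{\gamma_j}$. For $j>r$, its $r$-th derivative is bounded by $C_r\gamma_j2^{(r+1)N_j}\le C_r\sqrt{\gamma_j}$. Hence $f$ is $C^\infty$, convex and nondecreasing.

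For $t<s_j$, only the terms with $2^l(s_j-t)<2$ contribute to $\psi_j(t)$. Summing the geometric series gives $(s_j-t)\psi_j(t)\le4\gamma_j$. On $[0,s_j]$, the functions $\psi_{j'}$ with $j'<j$ vanish, and those with $j'>j$ sum to at most $2\gamma_j$. Thus $E(s_j)\le6\gamma_j$.

Finally, each term $2^l\rho(2^l(t-s_j))$ has integral at least $1$ over $[0,s_j]$. Therefore

$$f(s_j)\ge\gamma_j(N_j-2j-1)\ge\gamma_jN_j/2 .$$

With $\varepsilon^{(j)}=66\gamma_j$, we obtain $\varepsilon^{(j)}\ge11E(s_j)$ and $\omega(\varepsilon^{(j)})\le2s_jf(s_j)/j$. This proves (20). □
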